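\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bl}{\boldsymbol{\ell}}

\title{Exact neural network representation of polynomials\\ and H\"older functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, with one continuous activation function, every H\"older continuous function on $[0,1]^d$ is equal to a network with two hidden layers whose size depends only on $d$. We also determine the cost of a more regular activation. For the best activation in each class, the number of neurons needed to represent all polynomials of degree $R$ has order $R^{d/2}$ in the Lipschitz class and order $\log R$ in the $\alpha$-H\"older class, for every $\alpha<1$. A single hidden layer needs order $R^d$ in all cases. The main step is a version of Kolmogorov's superposition theorem with Lipschitz inner functions, in which a $\beta$-H\"older function has a $\beta/(10d)$-H\"older outer function. This exponent is optimal up to the factor $10$.
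\vskip.2cm
\noindent{\bf Keywords}: neural networks, polynomials, exact representation, Kolmogorov superposition theorem, Hilbert's thirteenth problem
\end{abstract}

\section{Introduction}

Most results on the expressive power of neural networks bound an approximation error. It is natural to ask when the error can be removed altogether, and polynomials are the first test of this question. Deep networks of rectified power units represent them exactly \cite{LTY}. Beknazaryan \cite{Bek} constructed a piecewise polynomial activation with which one hidden layer of width $2(R+d)^d$ represents on $[0,1]^d$ every polynomial of degree $R$, and he also represented univariate localized Taylor polynomials. In these results the network grows with the degree. On the other hand, Maiorov and Pinkus \cite{MP} found an activation with which networks of fixed size approximate every continuous function. This phenomenon was developed in \cite{Y}, \cite{SYZ} and recently in \cite{FLWW} and \cite{CWW}. There the error is arbitrarily small, but it is not zero.

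Kolmogorov's theorem \cite{K} gives both exactness and fixed size: every continuous function on $[0,1]^d$ has the form $\sum_{q=1}^{2d+1}g_q(\sum_i\varphi_{qi}(x_i))$. The inner functions $\varphi_{qi}$ do not depend on the target and can be taken Lipschitz continuous \cite{F}, \cite{Ka}. However, the outer functions $g_q$ depend on the target and are only asserted to be continuous, even when the target is smooth. Irregularity and dependence on the target are the two classical objections to reading the theorem as a statement about networks \cite{GP}. By Vitushkin's theorem (see \cite{V}), Lipschitz functions of one variable do not suffice to represent all Lipschitz functions of several variables. Schmidt-Hieber \cite{SH} obtained H\"older continuous outer functions, at the price of a discontinuous inner function. To our knowledge, it was not known whether the inner and the outer functions can be H\"older continuous at the same time.

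We first show that they can. With fixed Lipschitz inner functions, every $\beta$-H\"older function has an outer function of exponent $\beta/(10d)$, and no choice of inner functions gives more than $\beta/d$ (Theorem \ref{kolm}). We deduce that for every $\alpha<1$ all H\"older continuous functions of several variables are finite superpositions of addition and $\alpha$-H\"older functions of one variable (Theorem \ref{alpha}). Thus Vitushkin's obstruction appears exactly at Lipschitz regularity. The proof starts from the two objects of \cite{Bek}, monomials written as sums of powers and localized Taylor polynomials. The new ingredient is a way to place infinitely many localized approximants in one superposition without the interference that occurs in Kolmogorov's construction. The correction of errors on rapidly decreasing scales follows the pattern of Nash's iteration \cite{N}.

We then remove the dependence of the outer function on the target. One continuous activation represents all H\"older continuous functions with a fixed number of neurons (Corollary \ref{holder}). This follows quickly from a theorem of Ostrand \cite{O}, and Theorem \ref{kolm} adds the best possible modulus of continuity in the second layer (Theorem \ref{modulus}). Finally, we determine the order of the least number of neurons that represent all polynomials of degree $R$ (Theorem \ref{poly}). It is $R^{d/2}$, $\log R$ and $1$ for Lipschitz, H\"older and continuous activations, respectively. With one hidden layer, no continuous activation improves on the order $R^d$ obtained in \cite{Bek}.

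\section{Multivariate superpositions}

Throughout, $|\cdot|$ is the maximum norm of vectors, $\|\cdot\|$ is the supremum norm and $\omega_f$ is the modulus of continuity of $f$. For $\nu>0$ we put
$$\Omega_\nu(h)=\big(2\nu+\log(1/h)\big)^{-\nu},\qquad 0<h\le1.$$
This function is increasing, and $\Omega_\nu(h)/\sqrt h$ is non-increasing. The letter $C$ denotes constants that do not depend on the running indices.

For $g:\R\to\R$ and points $z_i=(a_i,b_i)\in\R^2$, $i=1,\dots,d$, define
$$\Delta g(z_1,\dots,z_d)=\sum_{I,J\subset\{1,\dots,d\}}(-1)^{|I|+|J|}\,g\Big(\sum_{i\in I}a_i+\sum_{i\in J}b_i\Big).$$
If $g$ has period $p$, then $\Delta g$ vanishes as soon as one of the numbers $a_i,b_i$ belongs to $p\Z$, because the terms cancel in pairs. A point $z_i$ can therefore travel any distance along a grid of mesh $p$ while $\Delta g$ stays equal to zero. The construction rests on this observation.

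We fix the scales. Let $K=2^d(d+1)^2$ and, for $k\geq0$,
$$M_k=2^{2^k},\qquad \eta_k=K^{-k}M_k^{-2d-1},\qquad p_k=KM_k^d\eta_k,\qquad \sigma_k=M_k\eta_k .$$
The sequence $\sigma_k$ is decreasing, and for $k\ge1$ we have $p_k=\eta_{k-1}/M_{k-1}$. Hence
\begin{equation}\label{scales}
\eta_{k-1}\Z\subset p_k\Z\subset\eta_k\Z,\qquad M_kp_k=\sigma_{k-1}\le 1/M_k .
\end{equation}
Let $G_k=\{(a,b):a\in p_k\Z\text{ or }b\in p_k\Z\}$ be the $k$-th grid. Put $Q_k=(2M_k)^d$, so that $p_k=(d+1)^2Q_k\eta_k$. For $1\le i\le d$ and $\ell\in\Z$ define the label
$$a_k(i,\ell)=(d+1)\eta_k\big(Q_k+(2M_k)^{i-1}\bar\ell\,\big)\in\eta_k\Z\cap[\eta_k,p_k],$$
where $\bar\ell\in\{0,\dots,2M_k-1\}$ is the remainder of $\ell$ modulo $2M_k$. Finally, let $\chi$ be equal to $1$ on $[-1/4,1/4]$, equal to $0$ outside $(-3/4,3/4)$ and linear in between. Then $\sum_{\ell\in\Z}\chi(y-\ell)=1$.

\begin{lemma}\label{curves}
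For every $1\le i\le d$ and $e\in\{0,1\}$ there are continuous piecewise linear curves $\Gamma_k=\Gamma_k^{i,e}:\R\to\R^2$, $k\ge0$, with the following properties for $k\geq1$.
\begin{itemize}
\item[(i)] If $|M_kx-\ell|<3/4$ for an integer $\ell\equiv e\pmod 2$, then
$$\Gamma_k(x)\in\big(a_k(i,\ell),\,\eta_k\chi(M_kx-\ell)\big)+p_k\Z^2 .$$
For all other $x$ we have $\Gamma_k(x)\in G_k$.
\item[(ii)] There is a map $\pi_k:\R\to\R$ with $|\pi_k(x)-x|\le2/M_k$ and $|\Gamma_k(x)-\Gamma_{k-1}(\pi_k(x))|\le p_k$.
\item[(iii)] The speed of $\Gamma_k$ is at most $10^k$. For $1\le j\le k$ it is at most $10^k\sigma_j$ wherever $\Gamma_k\notin G_j$.
\item[(iv)] The curves $\Gamma_k$ converge uniformly to a curve $\Gamma^{i,e}$. There is a non-decreasing function $s^{i,e}$ on $[0,1]$, H\"older continuous with every exponent less than $1$, such that $|\Gamma^{i,e}(x)-\Gamma^{i,e}(x')|\le|s^{i,e}(x)-s^{i,e}(x')|$ on $[0,1]$.
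\end{itemize}
\end{lemma}

\begin{proof}
We start from $\Gamma_0=0$ and maintain the following property. The line is cut by a discrete set of times at which $\Gamma_k\in\eta_k\Z^2$, and between two consecutive times $\Gamma_k$ either rests or moves parallel to an axis with a constant speed of at least $2\sigma_k$.

Suppose that $\Gamma_{k-1}$ has this property. By \eqref{scales} it lies in $G_k$. Since $2\sigma_{k-1}/(2M_k)=p_k$, it visits $p_k\Z^2$ during every closed time interval of length $1/(2M_k)$. For each $\ell\equiv e\pmod 2$ choose $t_\ell\in[\ell/M_k,(\ell+1/2)/M_k]$ with $z_\ell:=\Gamma_{k-1}(t_\ell)\in p_k\Z^2$. We stop the old curve at $z_\ell$ and insert an excursion. Writing $y=M_kx-\ell$, we define $\Gamma_k$ as follows:
\begin{itemize}
\item for $|y|\le3/4$ we put $\Gamma_k(x)=z_\ell+(a_k(i,\ell),\eta_k\chi(y))$;
\item for $3/4\le|y|\le7/8$ we put $\Gamma_k(x)=z_\ell+((7-8|y|)\,a_k(i,\ell),0)$;
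\item for $7/8\le y\le9/8$ we put $\Gamma_k(x)=\Gamma_{k-1}(\pi_k(x))$, where $\pi_k$ is the increasing affine map of this interval of values of $x$ onto $[t_\ell,t_{\ell+2}]$.
\end{itemize}
For $|y|\le7/8$ we set $\pi_k(x)=t_\ell$. Then (i) and (ii) hold. The new vertical segments have speed $2\sigma_k$. The new horizontal segments lie in $G_k$ and have speed between $8\sigma_k$ and $8\sigma_{k-1}$. The old speeds are multiplied by the slope of $\pi_k$, which lies in $[6,10]$. Hence the property above is preserved, and (iii) follows by induction on $k$.

By (ii) and (iii), $\|\Gamma_k-\Gamma_{k-1}\|\le10^k/M_k$, so the curves converge. Let $s_k(x)$ be the length of $\Gamma_k$ over $[0,x]$. The excursions inserted over $[0,1]$ at step $k$ have total length at most $4p_k(M_k+1)\le8/M_k$. Therefore $\|s_k-s_{k-1}\|\le C10^k/M_k$ on $[0,1]$, while $\Lip s_k\le10^k$. The limit $s^{i,e}$ dominates the increments of $\Gamma^{i,e}$. If $1/M_{k+1}\le|x-x'|\le1/M_k$, then
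$$|s^{i,e}(x)-s^{i,e}(x')|\le10^k|x-x'|+C10^{k}/M_{k+1}\le C10^k|x-x'|.$$
As $10^k\le(\log_2M_k)^4$, this proves (iv).
\end{proof}

For $\e\in\{0,1\}^d$ and $\x\in\R^d$ put
$$S_k^{\e}g(\x)=\Delta g\big(\Gamma_k^{1,e_1}(x_1),\dots,\Gamma_k^{d,e_d}(x_d)\big),\qquad S_kg=\sum_{\e\in\{0,1\}^d}S_k^{\e}g,$$
and define $Sg$ in the same way from the limit curves. The next lemma shows that $S_j$ reproduces localized Taylor polynomials of degree zero exactly, and that the later excursions disturb them very little.

\begin{lemma}\label{block}
For every continuous $f$ on $[0,1]^d$ and every $j\ge1$ there is $g:\R\to\R$ with $\|g\|\le C\|f\|$ and $\Lip g\le C\|f\|/\eta_j$ such that, on $[0,1]^d$ and for all $k\ge j$,
\begin{gather}
\|f-S_jg\|\le\omega_f(1/M_j),\label{b1}\\
\Lip(S_kg)\le C10^kM_j\|f\|,\qquad\|S_{k+1}g-S_kg\|\le C10^kM_j\|f\|/M_{k+1}.\label{b2}
\end{gather}
Here $C$ depends only on $d$.
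\end{lemma}

\begin{proof}
Let $\psi(y)=y^d/d!$ on $[0,d]$, let $\psi=0$ outside $(0,d+1)$, and let $\psi$ be linear on $[d,d+1]$. For $\bl\in\{0,\dots,M_j\}^d$ put
$$y_{\bl}=\sum_{i=1}^da_j(i,\ell_i)=(d+1)\eta_j\Big(dQ_j+\sum_{i=1}^d(2M_j)^{i-1}\ell_i\Big).$$
The inner sums are distinct integers in $[0,Q_j-1]$. Hence the intervals $(y_{\bl},y_{\bl}+(d+1)\eta_j)$ are disjoint and lie in $[d(d+1)Q_j\eta_j,\,p_j]$. Let $g$ be the $p_j$-periodic function given on $[0,p_j]$ by
$$g(y)=\sum_{\bl}f(\bl/M_j)\,\psi\big((y-y_{\bl})/\eta_j\big).$$
The bounds on $\|g\|$ and $\Lip g$ are clear.

Fix $\e$ and $\x\in[0,1]^d$. If for some $i$ there is no $\ell_i\equiv e_i\pmod 2$ with $|M_jx_i-\ell_i|<3/4$, then $\Gamma_j^{i,e_i}(x_i)\in G_j$ and $S_j^{\e}g(\x)=0$. Otherwise put $\chi_i=\chi(M_jx_i-\ell_i)$. By Lemma \ref{curves}(i) and periodicity, $S^{\e}_jg(\x)$ is the value of $\Delta g$ at the points $(a_j(i,\ell_i),\eta_j\chi_i)$. In a term with $|I|<d$ the argument of $g$ lies between $0$ and $(d+1)\eta_j(dQ_j-1)+d\eta_j$, where $g$ vanishes. By the polarization identity the remaining terms give
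$$S_j^{\e}g(\x)=f(\bl/M_j)\sum_J(-1)^{d-|J|}\frac1{d!}\Big(\sum_{i\in J}\chi_i\Big)^d=f(\bl/M_j)\,\chi_1\cdots\chi_d .$$
Summing over $\e$, we obtain
$$S_jg(\x)=\sum_{\bl}f(\bl/M_j)\prod_{i=1}^d\chi(M_jx_i-\ell_i),$$
and \eqref{b1} follows.

Now regard $S_k^{\e}g$ as a function of one variable $x_i\in\R$, the others being arbitrary. It is Lipschitz continuous and vanishes on the closed set where $\Gamma_k^{i,e_i}\in G_j$. Off this set the curve has speed at most $10^k\sigma_j$. Hence on $\R^d$
$$\Lip(S_k^{\e}g)\le C10^k\sigma_j\Lip g\le C10^kM_j\|f\|.$$
By Lemma \ref{curves}(ii), $S^{\e}_{k+1}g(\x)$ differs by at most $Cp_{k+1}\Lip g$ from the value of $S_k^{\e}g$ at a point within distance $2/M_{k+1}$ of $\x$. Since $p_{k+1}=\sigma_k/M_{k+1}\le\sigma_j/M_{k+1}$, we get \eqref{b2}.
\end{proof}

\begin{theorem}\label{kolm}
There are $4d$ Lipschitz functions $A_{i,e},B_{i,e}:[0,1]\to\R$, where $1\le i\le d$ and $e\in\{0,1\}$, such that every continuous function $f$ on $[0,1]^d$ can be written as
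\begin{equation}\label{rep}
f(\x)=\sum_{\e\in\{0,1\}^d}\ \sum_{I,J\subset\{1,\dots,d\}}(-1)^{|I|+|J|}\,g\Big(\sum_{i\in I}A_{i,e_i}(x_i)+\sum_{i\in J}B_{i,e_i}(x_i)\Big)
\end{equation}
with a continuous function $g$. Moreover,
\begin{itemize}
\item[(a)] if $f$ is $\beta$-H\"older, $0<\beta\le1$, then $g$ can be taken $\beta/(10d)$-H\"older;
\item[(b)] if $\omega_f=O(\Omega_\nu)$, then $g$ can be taken with $\omega_g=O(\Omega_\nu)$.
\end{itemize}
\end{theorem}

\begin{proof}
We use Kahane's reparametrization by arc length \cite{Ka}. Let $s$ be the function $x+\sum_{i,e}s^{i,e}(x)$, normalized affinely to be an increasing bijection of $[0,1]$. By Lemma \ref{curves}(iv), the curves $(A_{i,e},B_{i,e})=\Gamma^{i,e}\circ s^{-1}$ are Lipschitz continuous. Formula \eqref{rep} is equivalent to $Sg=f_0$, where $f_0(\x)=f(s(x_1),\dots,s(x_d))$.

Lemma \ref{block}, applied to $f_0$, gives $g$ with $\|g\|\le C\|f_0\|$ and
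$$\|f_0-Sg\|\le\omega_{f_0}(1/M_j)+C10^j\|f_0\|/M_j.$$
For large $j$ this is at most $\|f_0\|/2$. Repeating the step with the remainder and summing, we solve $Sg=f_0$ for every continuous $f_0$.

For (a) and (b) we use all the scales in succession. Put $\Omega(h)=h^{5\beta/8}$ in case (a) and $\Omega=\Omega_\nu$ in case (b). As $s$ is H\"older continuous with every exponent less than $1$, we may assume after scaling $f$ that $\omega_{f_0}\le\Omega$. In both cases $\Omega(h)/h^{5/8}$ is non-increasing. For $k\geq 1$ let $g_k$ be given by Lemma \ref{block} for the function $f_{k-1}$ and $j=k$, and put
$$f_k=f_0-S_k(g_1+\dots+g_k),\qquad r_k=\|f_{k-1}\|.$$
Then
$$f_k=(f_{k-1}-S_kg_k)-\sum_{j<k}(S_k-S_{k-1})g_j.$$
By \eqref{b1} the first term is at most $\omega_{f_{k-1}}(1/M_k)$. We estimate this modulus by the first inequality in \eqref{b2}, and the sum by the second one. This gives
$$r_{k+1}\le\Omega(1/M_k)+C10^k\sum_{j<k}r_jM_j/M_k .$$
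Write $r_j=q_j\Omega(1/M_{j-1})$. For $j<k$ we have $M_{j-1}=M_j^{1/2}$ and $M_j\le M_k^{1/2}$, so
$$\frac{r_jM_j}{M_k}\le q_j\,\Omega(1/M_k)\Big(\frac{M_k}{M_{j-1}}\Big)^{5/8}\frac{M_j}{M_k}\le q_j\,\Omega(1/M_k)\,M_k^{-1/32}.$$
Therefore $q_{k+1}\le1+Ck10^kM_k^{-1/32}\max_{j<k}q_j$. The coefficient of the maximum tends to zero, so the sequence $q_k$ is bounded and $r_k\le C\Omega(1/M_{k-1})$.

In both cases $\sum_kr_k<\infty$. Hence $g=\sum_kg_k$ converges uniformly on $\R$, and letting $k\to\infty$ in the definition of $f_k$ we get $Sg=f_0$. Moreover,
\begin{equation}\label{mod}
\omega_g(h)\le C\sum_{k\ge1}r_k\min\{1,h/\eta_k\}.
\end{equation}
In case (a) put $\Omega^*(h)=h^{\beta/(10d)}$. Since $(2d+1)/(10d)\le3/10<5/16$, we have $r_k\le CM_k^{-5\beta/16}\le C\Omega^*(\eta_k)$. In case (b) put $\Omega^*=\Omega_\nu$. Since $\log(1/\eta_k)$ has order $2^k$, we again have $r_k\le C2^{-k\nu}\le C\Omega^*(\eta_k)$. In both cases, up to constant factors, $\Omega^*(\eta_k)$ decreases and $\Omega^*(\eta_k)/\eta_k$ increases at least geometrically. Splitting \eqref{mod} at the first $k$ with $\eta_k\le h$, we obtain $\omega_g(h)\le C\Omega^*(h)$.
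\end{proof}

For lower bounds we use a classical entropy argument. For $\beta>0$ let $\mathcal C^\beta$ be the Banach space of functions on $[0,1]^d$ whose derivatives of order $m=\lceil\beta\rceil-1$ are $(\beta-m)$-H\"older. The $\varepsilon$-entropy of a set is the logarithm of the least size of an $\varepsilon$-net for it in the supremum norm. The unit ball of $\mathcal C^\beta$ is compact in this norm, and its $\varepsilon$-entropy has order $\varepsilon^{-d/\beta}$ \cite{KT}.

\begin{lemma}\label{baire}
If countably many compact subsets of $C([0,1]^d)$ cover $\mathcal C^\beta$, then for some $c>0$ one of them has $\varepsilon$-entropy at least $c\varepsilon^{-d/\beta}$ for all small $\varepsilon$.
\end{lemma}

\begin{proof}
Their intersections with $\mathcal C^\beta$ are closed in $\mathcal C^\beta$. By Baire's theorem one of them contains a ball.
\end{proof}

Take any fixed finite family of continuous inner functions. The sums $\sum_qg_q(\sum_i\varphi_{qi}(x_i))$ in which the $g_q$ have $\gamma$-H\"older norm at most $m$ form a compact set of entropy $O(\varepsilon^{-1/\gamma})$. By Lemma \ref{baire}, these sets can cover $\mathcal C^\beta$ only if $\gamma\le\beta/d$. Thus the exponent in Theorem \ref{kolm}(a) is optimal up to the factor $10$.

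\section{Univariate superpositions}

A \emph{superposition} of univariate functions $\varphi_1,\dots,\varphi_N$ is an affine function of $\x,y_1,\dots,y_N$, where $y_n$ is obtained by applying $\varphi_n$ to an affine function of $\x,y_1,\dots,y_{n-1}$. We call $N$ its size. In this section we break the outer function of Theorem \ref{kolm} into more regular functions. The first lemma raises a H\"older exponent as close to $1$ as we wish, and the second one makes the size logarithmic.

\begin{lemma}\label{raise}
Let $0<\gamma<\alpha<1$. There is an $\alpha$-H\"older function $T$ on $\R$ such that every $\gamma$-H\"older function $g$ on $[0,1]$ has the form $u\sum_{m=1}^3T\circ Z^m$ with $u\in\R$ and $(\gamma/\alpha)$-H\"older functions $Z^m$.
\end{lemma}

\begin{proof}
Let $\Pi(\xi)=\cos\xi_1+\cos\xi_2+\cos\xi_3$ and $o=(\pi/2,\pi/2,\pi/2)$. The smooth arc
$$\xi_1=\pi/2+t,\qquad\xi_2=\xi_3=\arccos(\tfrac12\sin t),\qquad0\le t\le2\pi,$$
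joins $o$ to $o+(2\pi,0,0)$. Permuting the coordinates and translating by $2\pi\Z^3$, we get a graph $\mathcal W$ which joins all neighbouring points of $o+2\pi\Z^3$. On $\mathcal W$ we have $\Pi=0$, and the squared Euclidean length of $n=\nabla\Pi$ is at least $3/2$. The Hessian of $\Pi$ has operator norm at most $1$, so
\begin{equation}\label{trans}
\frac{\partial}{\partial\tau}\Pi\big(\xi+\tau n(\xi)\big)\ge1\qquad\text{for }\xi\in\mathcal W,\ |\tau|\le1/3.
\end{equation}
Every $\Lambda$-Lipschitz path in $\R^3$ stays within distance $C$ of a $C\Lambda$-Lipschitz path in $\mathcal W$. Indeed, sample it with step $1/\Lambda$, round the samples to $o+2\pi\Z^3$, and join consecutive points by at most three arcs. In this proof $C$ is an absolute constant.

Let $b$ be large, depending on $\alpha$ and $\gamma$, and put $T_k(z)=\sum_{j=1}^kb^{-j\alpha}\cos(b^jz)$. The limit $T$ is a Weierstrass function, which is $\alpha$-H\"older. Extend $g$ by constants to $\R$ and scale it so that its supremum and its H\"older constant are at most $1/b$. Let $g_0=0$, and for $k\ge1$ let $g_k$ be the piecewise linear interpolant of $g$ with step $b^{-k\alpha/\gamma}$. Then
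$$\|g-g_k\|\le b^{-1-k\alpha},\qquad b^{k\alpha}\Lip g_k\le b^{k\alpha/\gamma}.$$

We construct paths $Z_k=(Z_k^1,Z_k^2,Z_k^3)$ with $\sum_mT_k\circ Z_k^m=g_k$ and $\Lip(b^kZ_k)\le\Lambda_k$, starting from $Z_0=0$ and $\Lambda_0=1$. In terms of $\vartheta=b^kZ_k(y)$ the equation at step $k$ is $\Pi(\vartheta)+E(\vartheta,y)=0$, where
$$E(\vartheta,y)=b^{k\alpha}\Big(\sum_{m=1}^3T_{k-1}(b^{-k}\vartheta_m)-g_k(y)\Big).$$
If $b^{1-\alpha}\ge2$, then $|\nabla_\vartheta E|\le Cb^{\alpha-1}$. By the induction hypothesis,
$$|E(b^kZ_{k-1}(y),y)|=b^{k\alpha}|g_{k-1}(y)-g_k(y)|\le2b^{\alpha-1}.$$
Choose a $Cb\Lambda_{k-1}$-Lipschitz path $\xi(y)$ in $\mathcal W$ within distance $C$ of $b^kZ_{k-1}(y)$, and look for $\vartheta=\xi(y)+\tau n(\xi(y))$ with $|\tau|\le1/3$. At such points $|E|\le Cb^{\alpha-1}$. By \eqref{trans}, for large $b$ the function $\Pi+E$ changes sign on this interval and has $\tau$-derivative at least $1/2$. So there is a unique solution $\tau(y)$, and its Lipschitz constant is at most twice that of $\Pi+E$ with respect to $y$. This defines $Z_k$, with
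$$\|Z_k-Z_{k-1}\|\le Cb^{-k},\qquad\Lambda_k=C\big(b\Lambda_{k-1}+b^{k\alpha/\gamma}\big).$$
Since $\alpha/\gamma>1$, for large $b$ induction gives $\Lambda_k\le2Cb^{k\alpha/\gamma}$. The limit $Z$ of the paths $Z_k$ satisfies $\sum_mT\circ Z^m=g$ and
$$|Z(y)-Z(y')|\le Cb^{-k}\big(1+b^{k\alpha/\gamma}|y-y'|\big)$$
for every $k$. Hence $Z$ is $(\gamma/\alpha)$-H\"older.
\end{proof}

Let $W(z)=\sum_{k\ge0}4^{-k}\operatorname{dist}(16^kz,\Z)$, and let $W^{\circ L}$ be the $L$-th iterate of this function.

\begin{lemma}\label{chain}
There is an absolute constant $H$ such that for every $L\ge1$ each $2^{-L}$-H\"older function $g$ on $[0,1]$ has the form $v+u\sum_{m=1}^HW^{\circ L}\circ Z^m$ with $u,v\in\R$ and $1/6$-H\"older functions $Z^m$.
\end{lemma}

\begin{proof}
We have $0\le W\le2/3$, and for every interval $I$ of length $|I|\le1$,
$$|I|^{1/2}/12\le|W(I)|\le2|I|^{1/2}.$$
The upper bound follows by summing $\min\{4^k|I|,4^{-k}/2\}$. For the lower bound take the least $k$ with $16^{-k}\le|I|$, and two neighbouring points of $\frac1216^{-k}\Z$ in $I$. The terms with index larger than $k$ vanish at both points. The $k$-th term changes by $4^{-k}/2$, and the earlier terms change by at most $4^{-k}/6$ in total. So $|W(I)|\geq4^{-k}/3\ge|I|^{1/2}/12$.

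Put $h=W^{\circ L}$, $\gamma=2^{-L}$ and $C_0=144$. Since $1+1/2+1/4+\dots=2$, iteration gives
$$|I|^\gamma/C_0\le|h(I)|\le C_0|I|^\gamma,$$
with a constant that does not depend on $L$. Let $q=1/(32C_0^2)$, $H=q^{-2}$ and $\delta_k=q^{k/\gamma}$. Let $h_k(z)$ be the midpoint of the interval $h([z,z+\delta_k])$. The functions $h_k$ are $\gamma$-H\"older with constant $C_0$, and $\|h_k-h\|\le C_0q^k$. On $[z,z+\delta_k]$ the function $h$ takes both values $h_k(z)\pm q^k/(2C_0)$. By the intermediate value theorem,
\begin{equation}\label{ivt}
h_{k+1}\big([z,z+\delta_k]\big)\supset\big[h_k(z)-q^k/(4C_0),\,h_k(z)+q^k/(4C_0)\big].
\end{equation}

Extend $g$ by constants to $\R$. After an affine change of its values, it has H\"older constant at most $1$ and $\|g-h_0(0)\|\le1/(4C_0)$. Starting from $Z_0^m=0$, we construct functions $Z_k^m$ with $\Lip Z_k^m\le\delta_k^{-5}$ such that
$$r_k:=g-\frac1H\sum_{m=1}^Hh_k\circ Z_k^m\quad\text{satisfies}\quad\|r_k\|\le\frac{q^k}{4C_0}.$$
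Cut $\R$ into intervals of length $\delta_{k+2}\delta_k^5/H$ and colour them cyclically with $1,\dots,H$. Fix $m$. In each run of $H-1$ consecutive intervals not of colour $m$ choose a point $y_0$. By \eqref{ivt} there is $\zeta\in[0,\delta_k]$ with
$$h_{k+1}(Z_k^m(y_0)+\zeta)=h_k(Z_k^m(y_0))+r_k(y_0).$$
Let $Z^m_{k+1}-Z^m_k$ be equal to this $\zeta$ on the run, and interpolate it linearly on the intervals of colour $m$. Then $\Lip Z^m_{k+1}\le\delta_k^{-5}(1+Hq^{-2/\gamma})\le\delta_{k+1}^{-5}$.

Consider $E_m=h_{k+1}\circ Z^m_{k+1}-h_k\circ Z_k^m-r_k$. It vanishes at the points $y_0$. On a run, the variable and all the functions $Z_k^1,\dots,Z_k^H$ vary by at most $\delta_{k+2}$, so $|E_m|\le4C_0q^{k+2}$ there. Everywhere $|E_m|\le4C_0q^k$. Each point lies in a run for all but at most one value of $m$, and $r_{k+1}=-H^{-1}\sum_mE_m$. Hence
$$\|r_{k+1}\|\le4C_0q^{k+2}+4C_0q^k/H=q^{k+1}/(4C_0).$$
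The limits $Z^m$ satisfy $g=H^{-1}\sum_mh\circ Z^m$ and $|Z^m(y)-Z^m(y')|\le\delta_k^{-5}|y-y'|+4\delta_k$ for all $k$. Therefore they are $1/6$-H\"older.
\end{proof}

\begin{theorem}\label{alpha}
Let $0<\alpha<1$ and $0<\beta\le1$. Every $\beta$-H\"older function on $[0,1]^d$ is a superposition of at most $C(\alpha)\,8^d\log(2d/\beta)$ univariate $\alpha$-H\"older functions. For $d\ge2$, some Lipschitz function on $[0,1]^d$ is not a superposition of finitely many univariate Lipschitz functions.
\end{theorem}

\begin{proof}
All univariate functions below are needed only on compact intervals, which can be rescaled to $[0,1]$. Applying Lemma \ref{raise} repeatedly until the exponent reaches $\alpha$, we see that every $1/6$-H\"older function is a superposition of at most $C(\alpha)$ functions that are $\alpha$-H\"older. This applies to $W$ and to the functions $Z^m$ of Lemma \ref{chain}. Now use Lemma \ref{chain} with $L=\lceil\log_2(10d/\beta)\rceil$ for the outer function in \eqref{rep}, which occurs $8^d$ times.

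The second statement is Vitushkin's. Superpositions of size at most $m$, in which all coefficients, Lipschitz constants and values at $0$ are bounded by $m$, form a compact set of entropy $O(1/\varepsilon)$. By Lemma \ref{baire} these sets do not cover $\mathcal C^1$, the space of Lipschitz functions.
\end{proof}

\section{Networks of fixed size}

A \emph{$\rho$-network with $N$ neurons} is a superposition of size $N$ in which all the functions $\varphi_n$ are equal to $\rho$. It has $L$ hidden layers if the neurons split into $L$ groups, each of which uses only the preceding group (the first one uses $\x$), and the output uses only the last group. As in \cite{MP} and \cite{Bek}, we store many functions in one activation.

\begin{lemma}\label{glue}
Given countably many continuous functions on compact intervals, there is a bounded continuous $\rho$ such that each of them has the form $u\rho(v+wy)$ on its interval. If all of them are $\alpha$-H\"older, $0<\alpha\le1$, then $\rho$ can be taken $\alpha$-H\"older on $\R$.
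\end{lemma}

\begin{proof}
Move the $m$-th function to $[2m,2m+1]$ and scale it so that its supremum and, in the second case, its H\"older constant are at most $1$. Put $\rho=0$ on $(-\infty,0]$ and interpolate linearly on the remaining intervals.
\end{proof}

We use the following theorem of Ostrand \cite{O}. Let $X_0,\dots,X_d$ be compact metric spaces whose covering dimensions add up to $n<\infty$. Then there are continuous functions $\psi_{iq}:X_i\to[0,1]$ such that every continuous function on $\prod_iX_i$ equals $\sum_{q=1}^{2n+1}g_q(\sum_i\psi_{iq}(x_i))$ for some continuous functions $g_q$.

\begin{theorem}\label{fixed}
For $\mathcal F\subset C([0,1]^d)$ the following statements are equivalent.
\begin{itemize}
\item[(i)] $\mathcal F$ is contained in a countable union of compact sets.
\item[(ii)] For some continuous $\rho$, every $f\in\mathcal F$ is a $\rho$-network with two hidden layers of widths $d(2d+1)$ and $2d+1$.
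\item[(iii)] For some continuous $\rho$, every $f\in\mathcal F$ is a $\rho$-network of finite size.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). Networks with $m$ neurons and parameters bounded by $m$ form a compact set, so (iii) implies (i).

Assume (i). Each of the compact sets, if non-empty, is the image of the Cantor set $X_0$ under a continuous map $t\mapsto F(t,\cdot)$. Then $F$ is continuous on $X_0\times[0,1]^d$, and $X_0$ has dimension $0$. By Ostrand's theorem,
$$F(t,\x)=\sum_{q=1}^{2d+1}g_q\Big(\psi_{0q}(t)+\sum_{i=1}^d\psi_{iq}(x_i)\Big).$$
For fixed $t$ the numbers $\psi_{0q}(t)$ are biases. It remains to apply Lemma \ref{glue} to the functions $\psi_{iq}$, $i\ge1$, and to the functions $g_q$ of all the compact sets.
\end{proof}

The H\"older continuous functions form a countable union of compact sets, and Lemma \ref{glue} can be applied to all dimensions at once. This gives the following result.

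\begin{corollary}\label{holder}
There is a bounded continuous $\rho$ such that, for every $d$, every H\"older continuous function on $[0,1]^d$ is a $\rho$-network with two hidden layers and $(d+1)(2d+1)$ neurons.
\end{corollary}

By Baire's theorem, $C([0,1]^d)$ itself does not satisfy (i), so the corollary cannot be extended to all continuous functions. Theorem \ref{kolm} lets us determine how irregular the second layer has to be.

\begin{theorem}\label{modulus}
Let $\beta>0$. Consider networks with two hidden layers, with activation $\rho_1$ in the first layer and $\rho_2$ in the second.
\begin{itemize}
\item[(a)] There are a Lipschitz function $\rho_1$ and a function $\rho_2$ with $\omega_{\rho_2}(h)=O\big((\log(1/h))^{-\beta/d}\big)$ such that every $f\in\mathcal C^\beta$ is a network of widths $4d$ and $8^{d+1}$.
\item[(b)] If $\rho_1$ is locally Lipschitz and $\omega_{\rho_2}(h)=o\big((\log(1/h))^{-\beta/d}\big)$ on every bounded interval, then some $f\in\mathcal C^\beta$ is not a network of any finite widths.
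\end{itemize}
\end{theorem}

\begin{proof}
(a) By scaling the output it is enough to represent the unit ball $\mathcal B$ of $\mathcal C^\beta$. For $k\ge1$ choose a $2^{-k}$-net in $\mathcal B$ indexed by the binary words of length $n_k$, where $1\le n_k\le C2^{kd/\beta}$. Identify the ternary Cantor set with the set of binary sequences, and cut a sequence $t$ into blocks of lengths $n_1,n_2,\dots$. Let $f_1$ be the element named by the first block. For $k\geq2$ let $f_k$ be the element named by the $k$-th block if it is within $3\cdot2^{-k}$ of $f_{k-1}$, and let $f_k=f_{k-1}$ otherwise. Put $F(t,\cdot)=\lim f_k$. Every element of $\mathcal B$ is obtained in this way, by taking its nearest points in the nets.

If $t$ and $t'$ first differ in block $k+1$, then $|t-t'|\ge3^{-(n_1+\dots+n_{k+1})}$ and
$$\|F(t,\cdot)-F(t',\cdot)\|\le C2^{-k}\le C\Omega_{\beta/d}(|t-t'|).$$
Since $\Omega_{\beta/d}(h)/h$ is non-increasing, the last bound survives linear interpolation in $t$ across the gaps of the Cantor set. The elements of $\mathcal B$ are uniformly H\"older continuous, so $\omega_F=O(\Omega_{\beta/d})$ on $[0,1]^{d+1}$.

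Apply Theorem \ref{kolm}(b) to $F$ and let $\rho_2$ be the outer function. For fixed $t$ the inner functions of $t$ become biases. Lemma \ref{glue}, applied to the other $4d$ inner functions, gives $\rho_1$.

(b) Consider the networks whose widths and parameters are bounded by $m$. Changing the parameters by $\delta$ changes such a network by $o((\log(1/\delta))^{-\beta/d})$, and the parameter cube has $\delta$-entropy $O(\log(1/\delta))$. So these networks form a compact set of $\varepsilon$-entropy $o(\varepsilon^{-d/\beta})$, and Lemma \ref{baire} applies.
\end{proof}

At the cost of one more layer, the activation in Corollary \ref{holder} can be made sigmoidal. By a theorem of Bary \cite{Ba}, every continuous function on a compact interval is a sum of three compositions of two absolutely continuous functions. Each absolutely continuous function is a difference of two strictly increasing ones. In the proof of Theorem \ref{fixed}, extend $F$ linearly to $[0,1]^{d+1}$, use Theorem \ref{kolm} in place of Ostrand's theorem, and decompose the outer function in this way. Stacking rescaled copies of the increasing functions, with summable heights, gives a bounded, strictly increasing, absolutely continuous activation. With it, networks with three hidden layers and size depending only on $d$ represent all H\"older continuous functions.

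\section{Multivariate polynomials}

Fix $d$ and let $D=\binom{R+d}{d}$ be the dimension of the space of polynomials of degree at most $R$. Let $N_\rho(R)$ be the least $N$ such that each of these polynomials is equal on $[0,1]^d$ to a $\rho$-network with $N$ neurons. Let $P_\rho(R)$ be the least $P$ such that each of them is a shallow network $\sum_{j=1}^Pu_j\rho(v_j+\mathbf w_j\cdot\x)$. These numbers are infinite if there is no such $N$ or $P$.

\begin{lemma}\label{count}
If $\rho$ is continuous, then $(d+2)P_\rho(R)\ge D$. If $\rho$ is locally $\alpha$-H\"older, $0<\alpha\le1$, and $N=N_\rho(R)<\infty$, then
$$(N+1)(N+d+1)\,\alpha^{-N}\ge D.$$
\end{lemma}

\begin{proof}
Choose smooth functions $\psi_1,\dots,\psi_D$ with compact support in $(0,1)^d$ such that $f\mapsto(\int f\psi_n)_{n\le D}$ maps the space of polynomials onto $\R^D$. The integral $\int\rho(v+\mathbf w\cdot\x)\psi_n(\x)\,d\x$ is a smooth function of $(v,\mathbf w)$ for $\mathbf w\ne0$. Indeed, if $w_i\neq0$, then taking $v+\mathbf w\cdot\x$ as a new variable in place of $x_i$ moves the parameters from $\rho$ to $\psi_n$. A neuron with $\mathbf w=0$ is a constant and is described by one linear parameter. Thus $\R^D$ is covered by finitely many smooth images of open subsets of spaces of dimension at most $(d+2)P_\rho(R)$. This proves the first claim.

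A network with $N$ neurons has at most $(N+1)(N+d+1)$ parameters. By induction on $n$, the $n$-th neuron, viewed as an element of $C([0,1]^d)$, is a locally $\alpha^n$-H\"older function of them. Hence the set of all such networks has Hausdorff dimension at most $(N+1)(N+d+1)\alpha^{-N}$. This set contains a linear space of dimension $D$.
\end{proof}

\begin{theorem}\label{poly}
Let $R\to\infty$ with $d$ fixed. In each row of the table, the last quantity is bounded below by a positive multiple of the stated order for every activation $\rho$ in the class. It is bounded above by a multiple of that order for one activation in the class, which does not depend on $R$.
\begin{center}
\begin{tabular}{lll}
\hline
class of activations & networks & number of neurons\\
\hline
continuous & one hidden layer & $P_\rho(R)\asymp R^d$\\
locally Lipschitz & any depth & $N_\rho(R)\asymp R^{d/2}$\\
locally $\alpha$-H\"older, for any $0<\alpha<1$ & any depth & $N_\rho(R)\asymp\log R$\\
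continuous & two hidden layers, or any depth & $N_\rho(R)\asymp1$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
The lower bounds in the first three rows follow from Lemma \ref{count}, and the last one is trivial. The upper bound in the first row is $P_\rho(R)\le2(R+d)^d$, proved for a continuous piecewise polynomial $\rho$ in \cite{Bek}, Theorem 2.1. The upper bound in the last row is Corollary \ref{holder}.

For the second row we use the splitting of exponents due to Paterson and Stockmeyer \cite{PS}; see also \cite{Lo}. Put $m=\lceil\sqrt{R+1}\,\rceil$ and $y_i=1+x_i$. Every polynomial of degree at most $R$ has the form
$$\sum_{\mathbf b}\mathbf y^{m\mathbf b}\sum_{\mathbf a}c_{\mathbf a,\mathbf b}\,\mathbf y^{\mathbf a},\qquad\mathbf a,\mathbf b\in\{0,\dots,m-1\}^d.$$
The first layer computes the $d$ numbers $\log y_i$. The second computes the monomials $\mathbf y^{\mathbf a}$ and $\mathbf y^{m\mathbf b}$ as exponentials. The third computes the $m^d$ products by $4zz'=(z+z')^2-(z-z')^2$. This takes at most $d+4m^d$ neurons. Lemma \ref{glue}, applied to the logarithm on $[1,2]$ and to the exponential and the square on the intervals $[-n,n]$, $n\geq1$, gives a Lipschitz activation.

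For the third row take a $(1/D)$-H\"older map $t\mapsto(c_{\mathbf r}(t))$ of $[0,1]$ onto $[-1,1]^D$, that is, a Peano curve \cite{Mi}. Here $\mathbf r$ runs over the exponents of the monomials of degree at most $R$. The function
$$F_R(t,\x)=\sum_{\mathbf r}c_{\mathbf r}(t)\,\x^{\mathbf r}$$
is $(1/D)$-H\"older on $[0,1]^{d+1}$, and every polynomial of degree at most $R$ equals $uF_R(t,\cdot)$ for some $u$ and $t$. By Theorem \ref{alpha}, $F_R$ is a superposition of at most
$$C(\alpha)\,8^{d+1}\log\big(2(d+1)D\big)=O(\log R)$$
univariate $\alpha$-H\"older functions. Apply Lemma \ref{glue} to these functions for all $R$, and absorb $t$ into the biases.
\end{proof}

These results describe what networks can express, and they say nothing about training. Lemma \ref{count} and Theorem \ref{modulus} show that the irregularity of the activations cannot be avoided. We leave open whether the $8^d$ terms in Theorem \ref{kolm} can be reduced to Kolmogorov's $2d+1$ while keeping the outer function H\"older continuous, and whether its exponent can be brought arbitrarily close to $\beta/d$.

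\end{document}
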